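\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\MISE}{\textup{\textsc{mise}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof and a Correction of the Mean Integrated Squared Error
Expansion for a Markov Chain Monte Carlo Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, MacEachern and Jung expanded the mean integrated squared error of a kernel
density estimator in terms of the integrated autocorrelation time of the kernel.
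They state the expansion for every Harris ergodic chain, and in that generality
we show it to be false. We give a short, self-contained proof of the same
expansion, with the same remainder, under the mixing rate that their argument
uses tacitly, for bounded kernels that stay away from zero near the origin.
Examples show that neither the rate nor the lower bound on the kernel can be
omitted. The proof gives a finite-sample bound on the remainder that is valid for
every stationary sequence.
\end{abstract}

\section{Introduction}

The error of the kernel density estimator has been well understood for
independent data since \citet{Parzen}. For dependent data, \citet{HartVieu} and
\citet{Hall} studied the choice of bandwidth, and \citet{Skold} treated
Metropolis--Hastings output. Upper bounds on the integrated variance under mixing
are given by \citet{Viennet} and \citet[Ch.~1]{Rio}, and recently, for
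geometrically ergodic chains, by \citet{AKW}.

\citet{KMJ} sought an expansion rather than an upper bound. Their main result,
Theorem~10 in the arXiv version, says that for a Harris ergodic chain the usual
variance term is multiplied by an averaged autocorrelation time, up to a remainder
of smaller order. Their argument passes from Harris ergodicity through two notions
of mixing to a variance bound of \citet{Tran}. It deduces a pointwise bound on the
autocorrelation time and integrates that bound with the help of three lemmas on
Taylor remainders. We know of no other proof. The argument has two gaps: Tran's
bound needs a rate of mixing that Harris ergodicity does not supply, and the
pointwise bound is integrated as though it were uniform.

In this paper we show that the theorem is false as printed, even for a normal
target and a reversible chain, so that no proof of the literal statement exists.
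We prove its full conclusion under the missing rate of mixing and a condition on
the kernel that all the usual kernels satisfy. The proof relies on no result from
the theory of Markov chains or mixing processes.

The idea is to work one lag at a time and to integrate over the evaluation point
first, so that the autocorrelation time never has to be bounded pointwise. The
contribution of each lag to the remainder has two simple bounds, and we keep the
smaller. Two devices are borrowed. Summing covariances by means of random signs
comes from the treatment of projection estimators in \citet[Ch.~1]{Rio}. Comparing
a kernel average with the mass of a small cell is the covering argument of kernel
regression \citep{DW,SS}.

Section~\ref{sec:background} fixes the setting and treats the bias.
Section~\ref{sec:main} states the main result, Section~\ref{sec:examples} gives the
counterexamples, and Section~\ref{sec:discussion} comments on the hypotheses.
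Proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Setting and conditions}

Let $Y_0,Y_1,\ldots$ be a stationary real sequence with marginal density $f$, and
write $F(A)=\int_A f$. As in \citet{KMJ}, a Markov chain is thus started from its
invariant distribution. With $K_h(u)=K(u/h)/h$, the estimator and its mean
integrated squared error are
\[
\hat f_h(x)=\frac1n\sum_{i=1}^n K_h(x-Y_i),\qquad
\MISE(h)=\int\var\{\hat f_h(x)\}\diff x+\R(K_h*f-f),
\]
where $\R(g)=\int g^2$. We put $\mu_2=\int u^2K(u)\diff u$ and write $\|\cdot\|_p$
for the $L^p$ norm. Limits are taken as $n\to\infty$ and $h\to0$. The letters $C$
and $c$ denote positive constants that may change from line to line.

The conditions of \citet{KMJ} involve an integer $r\ge1$.
\begin{condition}\label{c1} $|u|^{r+1}K(u)\to0$ as $|u|\to\infty$.\end{condition}
\begin{condition}\label{c2} $\int|u|^rK(u)\diff u<\infty$.\end{condition}
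\begin{condition}\label{c3} The derivative $f^{(r)}$ is integrable.\end{condition}
\begin{condition}\label{c4} The derivative $f^{(r)}$ is continuous.\end{condition}
\begin{condition}\label{c5} The kernel is an even probability density with
$\mu_2<\infty$.\end{condition}
We add one more.
\begin{condition}\label{c6} The kernel is bounded, and for some $\kappa>0$ we have
$K(u)\ge\kappa$ whenever $|u|\le\kappa$.\end{condition}
Boundedness is already used in the proof of their Lemma~21. The lower bound is
new. It holds whenever $K$ is continuous and positive at the origin, and so covers
the Gaussian, Epanechnikov, biweight, triangular and uniform kernels.

\subsection{The integrated squared bias}

Dependence has no effect on the bias, whose expansion is classical. We need it in
the following form.

\begin{theorem}\label{thm:bias}
If Conditions \ref{c1}--\ref{c5} hold for $r=1,2,3$, then
\[
\R(K_h*f-f)=\frac{h^4}{4}\mu_2^2\R(f'')+O(h^5).
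\]
If they hold for $r=1,2$ and $\R(f'')<\infty$, the same is true with remainder
$o(h^4)$.
\end{theorem}

Theorem~10 of \citet{KMJ} leaves $r$ unspecified. Example~\ref{ex:bias} below shows
that $r=1,2$ does not suffice for its $O(h^5)$ term.

\section{The error of the estimator with a dependent sample}\label{sec:main}

\subsection{Mixing coefficients and autocorrelation time}

Let $\rho_t(x)=\corr\{K_h(x-Y_0),K_h(x-Y_{|t|})\}$. Where the variance vanishes, we
set $\rho_0(x)=1$ and $\rho_t(x)=0$ for $t\ne0$. The integrated autocorrelation
time of the kernel and its average are
\[
\tau_n(K_{h,x})=\sum_{|t|<n}\Bigl(1-\frac{|t|}{n}\Bigr)\rho_t(x),\qquad
\zeta_f(K_h)=\int\tau_n(K_{h,x})f(x)\diff x .
\]
Expanding the variance of a sum gives
\begin{equation}\label{eq:var}
\var\{\hat f_h(x)\}=n^{-1}\var\{K_h(x-Y_0)\}\,\tau_n(K_{h,x}),
\end{equation}
and in particular $\tau_n\ge0$. We measure dependence by
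\[
\alpha_t=\sup_{A,B}\bigl|\pr(Y_0\in A,\,Y_t\in B)-F(A)F(B)\bigr|\qquad(t\ge1),
\]
the supremum being over Borel sets. This is at most the usual strong mixing
coefficient. Harris ergodicity gives $\alpha_t\to0$, but no rate. Tran's bound, as
quoted in Lemma~19 of \citet{KMJ}, assumes that the mixing rate is summable when
raised to the power $\delta/(2+\delta)$. We make that assumption explicit:
\begin{equation}\label{eq:rate}
\sum_{t\ge1}\alpha_t^{\delta/(2+\delta)}<\infty .
\end{equation}

\subsection{The expansion}

The quantity to be controlled is
\[
\Delta_n(h)=\int\var\{\hat f_h(x)\}\diff x-\frac1{nh}\R(K)\zeta_f(K_h).
\]

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c1}--\ref{c5} for $r=1$, and Condition~\ref{c6}. There are
constants $C$ and $h_0>0$, depending only on $K$ and $f$, such that for every
stationary sequence with marginal density $f$, every $n$ and every $h\le h_0$,
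\begin{equation}\label{eq:bound}
|\Delta_n(h)|\le\frac Cn\Bigl\{1+\sum_{t=1}^{n-1}\min\Bigl(1,\frac{\alpha_t}{h}\Bigr)\Bigr\}.
\end{equation}
Hence, if \eqref{eq:rate} holds for some $\delta>0$, then for the same $\delta$
\begin{equation}\label{eq:iv}
\int\var\{\hat f_h(x)\}\diff x=\frac1{nh}\R(K)\zeta_f(K_h)
+O\bigl(n^{-1}h^{-\delta/(2+\delta)}\bigr).
\end{equation}
If in addition Conditions \ref{c1}--\ref{c5} hold for $r=2,3$, then
\begin{equation}\label{eq:mise}
\MISE(h)=\frac1{nh}\R(K)\zeta_f(K_h)+\frac{h^4}{4}\mu_2^2\R(f'')
+O\bigl(n^{-1}h^{-\delta/(2+\delta)}+h^5\bigr).
\end{equation}
\end{theorem}

Equations \eqref{eq:iv} and \eqref{eq:mise} are the two conclusions of Theorem~10
of \citet{KMJ}. If one simply grants the uniform bound
$\tau_n=O\{h^{-\delta/(2+\delta)}\}$ that their integration step uses, the first
step of our proof already gives both conclusions, with no lower bound on $K$.

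\begin{corollary}\label{cor:uniform}
If Conditions \ref{c1}--\ref{c5} hold for $r=1$ and $K$ is bounded, then
$|\Delta_n(h)|\le Cn^{-1}\operatorname{ess\,sup}_x\tau_n(K_{h,x})$.
\end{corollary}

Their Corollary~13 takes $\delta=0$ for chains that are both reversible and
geometrically ergodic. Under Condition~\ref{c6}, much less is needed.

\begin{corollary}\label{cor:fast}
Assume Conditions \ref{c1}--\ref{c5} for $r=1,2$, and Condition~\ref{c6}. If
$\sum_t\alpha_t^{1/2}<\infty$, then $\Delta_n(h)=O(n^{-1})$.
\end{corollary}

This covers every stationary geometrically ergodic chain, reversible or not,
because $\alpha_t$ then decays exponentially \citep[Thm~3.7]{Bradley}.

\section{Counterexamples}\label{sec:examples}

Chains that remain for long periods at certain states are a standard source of
counterexamples \citep{Roberts,HR}. We use a version whose transition
probabilities are explicit. Let $J_1,J_2,\ldots$ be independent copies of a random
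set $J$, independent of $Y_0\sim F$. Suppose that any two possible values of $J$
are nested, that $F(J)\le1/2$, and that $\pr(y\in J)<1$ for every $y$. Put
$Y_t=Y_{t-1}$ if $Y_{t-1}\in J_t$, and otherwise draw $Y_t$ afresh from
$F(\cdot\mid J_t^c)$. We call this the holding chain of $J$. By
Lemma~\ref{lem:chain} in Appendix~1, it is stationary, reversible and Harris
ergodic.

The first example disproves the theorem as printed.

\begin{example}\label{ex:rate}
Let $f$ be the standard normal density $\phi$ and let $K$ be uniform on
$[-1/2,1/2]$, so that Conditions \ref{c1}--\ref{c6} hold for every $r$. Take the
holding chain of $J=(0,U^a/2]$, where $U$ is uniform on $(0,1)$ and $0<a\le1$.
Then $\alpha_t=O(t^{-a})$, and for $n\ge2$ and small $h$,
\[
-\Delta_n(h)\ge c\,n^{-a}\quad(a<1),\qquad
-\Delta_n(h)\ge c\,n^{-1}\log n\quad(a=1).
\]
\end{example}

With $a=1/2$ and the usual bandwidth $h=n^{-1/5}$, we get
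$|\Delta_n(h)|\ge cn^{-1/2}$. The remainders in \eqref{eq:iv}, \eqref{eq:mise} and
Theorem~\ref{thm:bias} are all $o(n^{-4/5})$, so \eqref{eq:iv} and \eqref{eq:mise}
fail for every $\delta$. With $a=1$, \eqref{eq:iv} fails for every $\delta$ when
$h=1/\log n$.

A rate of mixing alone does not repair the theorem if the kernel may vanish near
the origin.

\begin{example}\label{ex:kernel}
Let $K$ be uniform on $\{1\le|u|\le2\}$ and let $h=1/\log_4n$. There are a density
$f$ and a holding chain such that Conditions \ref{c1}--\ref{c5} hold for every $r$
and \eqref{eq:rate} holds for every $\delta>0$, while $nh\,\Delta_n(h)$ is
unbounded. Thus \eqref{eq:iv} fails for every $\delta$.
\end{example}

The last example explains the choice of $r$ in \eqref{eq:mise}.

\begin{example}\label{ex:bias}
Let the sample be independent with $f=\phi$, and let $K(u)\propto(1+|u|)^{-7/2}$.
Conditions \ref{c1}--\ref{c6} hold for $r=1,2$, but with $h=n^{-1/6}$,
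\eqref{eq:mise} fails for every $\delta$.
\end{example}

\section{Discussion}\label{sec:discussion}

On the polynomial scale the threshold is exact. The rate $\alpha_t=O(t^{-a})$ gives
\eqref{eq:rate}, and hence \eqref{eq:iv}, for some $\delta$ when $a>1$, while
Example~\ref{ex:rate} shows that it does not give \eqref{eq:iv} when $a\le1$. The
Markov property plays no part in Theorem~\ref{thm:main}. The theorem therefore also
applies to a single coordinate of a multivariate sampler, which is usually not a
Markov chain itself.

\appendix
\section*{Appendix 1}

We collect two lemmas here. Only the first is needed for Theorem~\ref{thm:main};
the second serves the counterexamples. In both appendices,
\[
Z_t(x)=K\{(x-Y_t)/h\},\quad m(x)=E\{Z_0(x)\},\quad v(x)=\var\{Z_0(x)\},
\]
and $c_t(x)=\cov\{Z_0(x),Z_t(x)\}=\rho_t(x)v(x)$.

\begin{lemma}\label{lem:signs}
Let $K$ be a bounded density satisfying Condition~\ref{c1} for $r=1$. Fix
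$\kappa>0$, and for integers $j$ let $I_j=[j\kappa h,(j+1)\kappa h)$. Then, with
$C$ depending only on $K$ and $\kappa$,
\[
\sum_j\sup_{x\in I_j}|c_t(x)|\le C\alpha_t\qquad(t\ge1).
\]
\end{lemma}

\noindent{\it Proof.}
Choose $x_j\in I_j$ for finitely many $j$. Since $K(u)\le C/(1+u^2)$, we have
$\sum_jK\{(x_j-y)/h\}\le M$ for all $y$, where $M$ depends only on $K$ and
$\kappa$. For fixed signs $\varepsilon_j=\pm1$, the variables
\[
S=\sum_j\varepsilon_j\operatorname{sign}\{c_t(x_j)\}Z_0(x_j),\qquad
T=\sum_j\varepsilon_jZ_t(x_j)
\]
are therefore functions of $Y_0$ and of $Y_t$ that are bounded by $M$. Writing
$S=-M+\int_{-M}^M1(S>s)\diff s$, and likewise for $T$, gives the inequality of
\citet{Ibragimov},
\[
\cov(S,T)=\int_{-M}^M\!\int_{-M}^M\cov\{1(S>s),1(T>s')\}\diff s\diff s'
\le4M^2\alpha_t .
\]
Averaging over all choices of signs removes the cross terms from $\cov(S,T)$ and
leaves $\sum_j|c_t(x_j)|\le4M^2\alpha_t$. Now take the supremum over the choices of
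points. \hfill$\square$

\begin{lemma}\label{lem:chain}
A holding chain is stationary, reversible and Harris ergodic. Put
$H_t=J_1\cap\cdots\cap J_t$ and $\pi_t=E\{F(H_t)\}$. Then $\alpha_t\le2\pi_t$. If
$0<F(W)\le1/2$, then
\begin{equation}\label{eq:lower}
\corr\{1_W(Y_0),1_W(Y_t)\}\ge\frac{E\{F(W\cap H_t)\}}{2F(W)},
\end{equation}
and if also $W$ never meets $J$, this correlation is at most $4F(W)\pi_t$.
\end{lemma}

\noindent{\it Proof.}
The update with a fixed set is reversible with respect to $F$, and hence so is a
mixture of such updates. If $A\subset B$, the update with $B$ fixes the points of
$A$, maps $A^c$ into itself and preserves $F(\cdot\mid A^c)$. Updating with $A$ and
$B$, in either order, is thus the same as updating with $A$. Given
$J_1,\ldots,J_t$, the move from $Y_0$ to $Y_t$ is therefore a single update with
$H_t$. So the transition kernel $P$ satisfies
\[
\sup_A|P^t(y,A)-F(A)|\le\pr(y\in J)^t+\pi_t,\qquad
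\pi_t=\int\pr(z\in J)^tf(z)\diff z\to0 .
\]
Convergence in total variation from every starting point is equivalent to Harris
ergodicity \citep[\S3]{Tierney}.

For bounded $g_1,g_2$ with mean zero under $F$, the same description gives
\[
E\{g_1(Y_0)g_2(Y_t)\}=E\Bigl\{\int_{H_t}g_1g_2\diff F
+\frac{1}{1-F(H_t)}\int_{H_t}g_1\diff F\int_{H_t}g_2\diff F\Bigr\}.
\]
Taking centred indicators and using $F(H_t)\le1/2$ gives $\alpha_t\le2\pi_t$. For
$g_1=g_2=1_W-F(W)$, the right side is at least $\{1-F(W)\}^2E\{F(W\cap H_t)\}$, and
it is at most $2F(W)^2\pi_t$ if $W$ never meets $J$. Divide by $F(W)\{1-F(W)\}$.
\hfill$\square$

\section*{Appendix 2}

We now prove the statements of Sections~\ref{sec:background}--\ref{sec:examples}.
If $g$ is continuously differentiable and $g,g'\in L^1$, the fundamental theorem of
calculus gives
\begin{equation}\label{eq:calc}
\|g\|_\infty\le\|g'\|_1,\qquad\|g(\cdot-s)-g\|_1\le|s|\,\|g'\|_1 .
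\end{equation}

\medskip\noindent{\it Proof of Theorem~\ref{thm:bias}}

\medskip
Put $b=K_h*f-f$ and $b_0=h^2\mu_2f''/2$. By Taylor's formula and the symmetry of
$K$,
\begin{equation}\label{eq:taylor}
b(x)=\int K(u)\{f(x-hu)-f(x)\}\diff u
=h^2\int\!\!\int_0^1u^2K(u)(1-w)f''(x-huw)\diff w\diff u .
\end{equation}
Minkowski's inequality then gives
\[
\|b-b_0\|_p\le h^2\int\!\!\int_0^1u^2K(u)\,\|f''(\cdot-huw)-f''\|_p\diff w\diff u .
\]
In the first case of the theorem, \eqref{eq:calc} with $g=f''$ yields
$\|b-b_0\|_1\le Ch^3$ and $\|b+b_0\|_\infty\le Ch^2$, so $|\R(b)-\R(b_0)|\le Ch^5$.
In the second, $\|b-b_0\|_2=o(h^2)$ by continuity of translation in $L^2$ and
dominated convergence, so $\R(b)-\R(b_0)=o(h^4)$. \hfill$\square$

\bigskip\noindent{\it Proof of Theorem~\ref{thm:main}}

\medskip
Put $e=v-h\R(K)f$. By \eqref{eq:var},
\begin{equation}\label{eq:identity}
nh^2\Delta_n(h)=\int\tau_n(K_{h,x})e(x)\diff x
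=\sum_{|t|<n}\Bigl(1-\frac{|t|}n\Bigr)\int\rho_te .
\end{equation}
We bound $\int|\rho_te|$ in two ways.

First, a change of variable shows that $0\le m\le h\|f\|_\infty$, that $\int m=h$,
and that
\begin{equation}\label{eq:e}
e(x)=h\int K^2(u)\{f(x-hu)-f(x)\}\diff u-m^2(x).
\end{equation}
Hence, by \eqref{eq:calc} with $g=f$,
\begin{equation}\label{eq:first}
\int|\rho_te|\le\int|e|\le h^2\|f'\|_1\int|u|K^2(u)\diff u+h^2\|f\|_\infty=Ch^2 .
\end{equation}

Second, take $\kappa$ from Condition~\ref{c6}, take the cells $I_j$ of
Lemma~\ref{lem:signs}, and let $h\le h_0=\min\{1,\kappa/(2\|f\|_\infty)\}$. If $x$
and $Y_0$ both lie in $I_j$, then $Z_0(x)-m(x)\ge\kappa-\kappa/2$. Thus
$v\ge\kappa^2F(I_j)/4$ on $I_j$. With $s_j=\sup_{I_j}|c_t|=\sup_{I_j}|\rho_t|v$, it
follows that
\[
\int_{I_j}|\rho_t|v\le\kappa hs_j,\qquad\int_{I_j}|\rho_t|f\le4s_j/\kappa^2,
\]
the latter being trivial if $F(I_j)=0$. Summing over $j$ by Lemma~\ref{lem:signs},
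we obtain
\begin{equation}\label{eq:second}
\int|\rho_te|\le\int|\rho_t|\{v+h\R(K)f\}\le Ch\alpha_t\qquad(t\ge1).
\end{equation}

Inserting the smaller of \eqref{eq:first} and \eqref{eq:second} into
\eqref{eq:identity} proves \eqref{eq:bound}. Since
$\min(1,z)\le z^{\delta/(2+\delta)}$ for $z\ge0$, \eqref{eq:iv} follows. Adding the
bias from Theorem~\ref{thm:bias} gives \eqref{eq:mise}. \hfill$\square$

\bigskip\noindent{\it Proofs of Corollaries~\ref{cor:uniform} and \ref{cor:fast}}

\medskip
Corollary~\ref{cor:uniform} follows from the first equality in \eqref{eq:identity}
and the bound $\int|e|\le Ch^2$ in \eqref{eq:first}. Neither uses the lower bound
on $K$.

For Corollary~\ref{cor:fast}, put $e_1=e+h^2f^2$. Formula \eqref{eq:taylor} gives
$\|m-hf\|_1\le Ch^3$. The same formula with $K^2$ in place of $K$ shows that the
first term of \eqref{eq:e} has $L^1$ norm at most $Ch^3$. Hence
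$\int|e_1|\le Ch^3$. Also $|e_1|\le v+Chf$, so \eqref{eq:second} gives, for $t\ge1$,
\[
\int|\rho_te|\le\int|\rho_te_1|+h^2\|f\|_\infty\int|\rho_t|f
\le C\min(h^3,h\alpha_t)+Ch^2\alpha_t\le Ch^2\alpha_t^{1/2}.
\]
Insert this into \eqref{eq:identity}, using \eqref{eq:first} for $t=0$.
\hfill$\square$

\bigskip\noindent{\it Verification of Example~\ref{ex:rate}}

\medskip
Here $H_t=(0,V^a/2]$, where $V$ is the minimum of $t$ independent uniform
variables. As $E(V^a)=\Gamma(1+a)\Gamma(t+1)/\Gamma(t+1+a)$, we have
$ct^{-a}\le\pi_t\le Ct^{-a}$, and so $\alpha_t=O(t^{-a})$. Let $h\le1/2$ and
$W_x=[x-h/2,x+h/2]$. Then $Z_t(x)=1_{W_x}(Y_t)$, $m(x)=F(W_x)\le h/2$ and
$e=m-h\phi-m^2$.

If $|x|\le3/4$, then $W_x\subset[-1,1]$, where $\phi$ is concave. Thus
$h\phi(1)\le m(x)\le h\phi(x)$, and $-e(x)\ge m^2(x)$. By \eqref{eq:lower} and
Fubini's theorem, for $t\ge1$,
\[
-\int_{|x|\le3/4}\rho_te\ge\frac{h\phi(1)}2\int_{|x|\le3/4}E\{F(W_x\cap H_t)\}\diff x
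=\frac{\phi(1)}2h^2\pi_t .
\]
If $|x|>3/4$, then $W_x$ never meets $J$, so $0\le\rho_t(x)\le2h\pi_t$. Since
$\int|e|\le Ch^2$, these $x$ contribute at most $Ch^3\pi_t$ in absolute value. For
small $h$, therefore, $-\int\rho_te\ge ch^2t^{-a}$ for all $t\ge1$. At lag zero,
$-\int e=\int m^2\ge0$. Now \eqref{eq:identity} gives
\[
-n\Delta_n(h)\ge c\sum_{t=1}^{n-1}\Bigl(1-\frac tn\Bigr)t^{-a},
\]
which yields both bounds. \hfill$\square$

\bigskip\noindent{\it Verification of Example~\ref{ex:kernel}}

\medskip
Let $\psi$ be an infinitely differentiable density supported in $[-1/4,1/4]$, and
take
\[
f(x)\propto\sum_{j\ge1}j\bigl[2^{-j}\psi\{j(x-10j)\}+2^{-j^2}\psi\{j(x-10j)-3/2\}\bigr].
\]
Every derivative of $f$ is continuous and integrable, because
$\sum_j2^{-j}j^r<\infty$. The two bumps with index $j$ are supported in
$A_j=[10j-1/(4j),\,10j+1/(4j)]$ and $B_j=A_j+3/(2j)$, and $F(B_j)\le F(A_j)$. Let
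$J=\bigcup_{j\ge N}B_j$, where $\pr(N>j)=4^{-j}$ for $j\ge0$. For every $a>0$,
\[
\pi_t=\sum_jF(B_j)(1-4^{-j})^t\le C_a\,t^{-a}\sum_j2^{-j^2}4^{ja}=O(t^{-a}),
\]
so \eqref{eq:rate} holds for every $\delta>0$. Lemma~\ref{lem:signs} needs no lower
bound on $K$, and gives $\int|c_t|\le Ch\alpha_t$. Together with
$\int v\le h\R(K)$, this shows that $nh\int\var\{\hat f_h(x)\}\diff x$ is bounded.

Now let $n=4^j$, so that $h=1/j$. For $x\in A_j$ we have $Z_t(x)=1_{B_j}(Y_t)/2$
almost surely. By \eqref{eq:lower}, $\rho_t(x)\ge(1-1/n)^{|t|}/2\ge1/8$ for
$|t|<n$, so $\tau_n(K_{h,x})\ge n/8$ on $A_j$. Since $\tau_n\ge0$ elsewhere,
$\zeta_f(K_h)\ge nF(A_j)/8\ge c2^j$. Hence $nh\Delta_n(h)\to-\infty$ along this
subsequence. \hfill$\square$

\bigskip\noindent{\it Verification of Example~\ref{ex:bias}}

\medskip
Put $q(s)=\int\{1-\cos(su)\}K(u)\diff u$, so that $0\le q(s)\le\mu_2s^2/2$. The
function $z^2/2-1+\cos z$ is nonnegative, and is at least $z^2/4$ when $|z|\ge3$.
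For $|s|\le1$, therefore,
\[
\frac{\mu_2s^2}{2}-q(s)\ge\frac{s^2}4\int_{|su|\ge3}u^2K(u)\diff u\ge c|s|^{5/2}.
\]
By Plancherel's identity, for $h\le1$,
\[
\frac{h^4}4\mu_2^2\R(f'')-\R(K_h*f-f)
=\frac1{2\pi}\int\Bigl\{\frac{\mu_2^2(h\omega)^4}4-q^2(h\omega)\Bigr\}
\exp(-\omega^2)\diff\omega\ge ch^{9/2}.
\]
For $h=n^{-1/6}$, \eqref{eq:bound} gives $\Delta_n(h)=O(h^6)$, while the remainder
allowed in \eqref{eq:mise} is $O(h^5)$. Thus \eqref{eq:mise} fails. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Aeckerle-Willems et~al.(2026)]{AKW}
\textsc{Aeckerle-Willems, C., Klebanov, I. \& Weissmann, S.} (2026). Error bounds
for importance sampling with estimated proposal distributions. arXiv:2605.19989.

\bibitem[Bradley(2005)]{Bradley}
\textsc{Bradley, R. C.} (2005). Basic properties of strong mixing conditions. A
survey and some open questions. \emph{Probab. Surveys} \textbf{2}, 107--144.

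\bibitem[Devroye \& Wagner(1980)]{DW}
\textsc{Devroye, L. P. \& Wagner, T. J.} (1980). Distribution-free consistency
results in nonparametric discrimination and regression function estimation.
\emph{Ann. Statist.} \textbf{8}, 231--239.

\bibitem[H\"aggstr\"om \& Rosenthal(2007)]{HR}
\textsc{H\"aggstr\"om, O. \& Rosenthal, J. S.} (2007). On variance conditions for
Markov chain CLTs. \emph{Electron. Commun. Probab.} \textbf{12}, 454--464.

\bibitem[Hall et~al.(1995)]{Hall}
\textsc{Hall, P., Lahiri, S. N. \& Truong, Y. K.} (1995). On bandwidth choice for
density estimation with dependent data. \emph{Ann. Statist.} \textbf{23},
2241--2263.

\bibitem[Hart \& Vieu(1990)]{HartVieu}
\textsc{Hart, J. D. \& Vieu, P.} (1990). Data-driven bandwidth choice for density
estimation based on dependent data. \emph{Ann. Statist.} \textbf{18}, 873--890.

\bibitem[Ibragimov(1962)]{Ibragimov}
\textsc{Ibragimov, I. A.} (1962). Some limit theorems for stationary processes.
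\emph{Theory Probab. Appl.} \textbf{7}, 349--382.

\bibitem[Kim et~al.(2016)]{KMJ}
\textsc{Kim, H. J., MacEachern, S. N. \& Jung, Y.} (2016). Bandwidth selection for
kernel density estimation with a Markov chain Monte Carlo sample.
arXiv:1607.08274.

\bibitem[Parzen(1962)]{Parzen}
\textsc{Parzen, E.} (1962). On estimation of a probability density function and
mode. \emph{Ann. Math. Statist.} \textbf{33}, 1065--1076.

\bibitem[Rio(2017)]{Rio}
\textsc{Rio, E.} (2017). \emph{Asymptotic Theory of Weakly Dependent Random
Processes}. Berlin: Springer.

\bibitem[Roberts(1999)]{Roberts}
\textsc{Roberts, G. O.} (1999). A note on acceptance rate criteria for CLTs for
Metropolis--Hastings algorithms. \emph{J. Appl. Probab.} \textbf{36}, 1210--1217.

\bibitem[Sk\"old \& Roberts(2003)]{Skold}
\textsc{Sk\"old, M. \& Roberts, G. O.} (2003). Density estimation for the
Metropolis--Hastings algorithm. \emph{Scand. J. Statist.} \textbf{30}, 699--718.

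\bibitem[Spiegelman \& Sacks(1980)]{SS}
\textsc{Spiegelman, C. \& Sacks, J.} (1980). Consistent window estimation in
nonparametric regression. \emph{Ann. Statist.} \textbf{8}, 240--246.

\bibitem[Tierney(1994)]{Tierney}
\textsc{Tierney, L.} (1994). Markov chains for exploring posterior distributions
(with discussion). \emph{Ann. Statist.} \textbf{22}, 1701--1762.

\bibitem[Tran(1990)]{Tran}
\textsc{Tran, L. T.} (1990). Kernel density estimation under dependence.
\emph{Statist. Probab. Lett.} \textbf{10}, 193--201.

\bibitem[Viennet(1997)]{Viennet}
\textsc{Viennet, G.} (1997). Inequalities for absolutely regular sequences:
application to density estimation. \emph{Probab. Theory Relat. Fields}
\textbf{107}, 467--492.

\end{thebibliography}

\end{document}
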